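# The critical capacity of $q$-state Potts neural networks at positive temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Hebbian Potts network with $q\ge3$ states, $N$ neurons and $M\sim\alpha N$ random patterns. For an interval of temperatures we determine its storage capacity exactly. It is the value $\alpha_c$ predicted by the replica method: a pattern is surrounded by a free energy barrier for every $\alpha<\alpha_c$ and for no $\alpha>\alpha_c$. Below $\alpha_c$, a noisy parallel dynamics retrieves corrupted patterns and holds them for an exponential time, and there are no spurious metastable states. Just above $\alpha_c$, it forgets every initial state in $O(\log N)$ steps.

## 1. Introduction

Kanter [13] proposed a version of Hopfield's associative memory in which each neuron takes one of $q$ colors. Löwe and Vermet [16] showed that the threshold for storing a pattern without error is $M=\frac{q(q-1)}4N/\log N$. If errors are tolerated, the capacity is linear in $N$. The replica method predicts its value as a function of the temperature, and predicts that all memories are lost at once when this value is exceeded [1], [13], [6].

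Linear lower bounds were proved by Newman [17] for $q=2$ and by Ferrari, Martínez and Picco [10] for general $q$. Gayrard [11] computed the free energy when $M/N\to0$. For $q=2$, Loukianova [15] bounded the retrieval error from below, and Talagrand [20] and Bovier and Gayrard [8] verified the replica symmetric equations in part of the retrieval phase. Stojnic [19] evaluates zero temperature capacities by random duality theory. We know of no published proof that the predicted capacity is both attained and not exceeded, for any $q$ at any temperature. We give one for every $q\ge3$ in an interval of temperatures.

We use the setting of [16]. Let $S=\{v_k=e_k-\mathbf 1/q:\ k=1,\dots,q\}$, let $V=\mathbf 1^\perp\subset\mathbb R^q$, and put $\omega=|v_k|^2=(q-1)/q$. The patterns $\xi^1,\dots,\xi^M$ are independent and uniform on $S^N$, and $W_{ij}=\sum_\mu\xi_i^\mu(\xi_j^\mu)^t$. The overlap of $\sigma\in S^N$ with $\xi^\mu$ is
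$$s_\mu(\sigma)=\frac1{\omega N}\sum_i\xi_i^\mu\cdot\sigma_i=1-\frac{d(\sigma,\xi^\mu)}{\omega N},$$
where $d$ is the Hamming distance. Write $s=(s_\mu)_{\mu\le M}$. At inverse temperature $\beta$ put $\kappa=\beta/\omega$. The Gibbs measure is
$$G(\sigma)\propto\exp\Big(\frac{\kappa}{2N}\sum_{i,j}\sigma_i\cdot W_{ij}\sigma_j\Big)=\exp\Big(\frac{\beta\omega N}2|s(\sigma)|^2\Big).$$

We study two dynamics that are reversible for $G$. In the *sequential dynamics* each neuron is resampled at rate one from its conditional law. In the *parallel dynamics* all neurons move at once:
$$\sigma_i'=\pi\Big(\frac\kappa N\sum_jW_{ij}\sigma_j+\text{noise}_i\Big).\tag{1}$$
Here $\pi$ is the projection onto $S$. The noise is a centered Gaussian vector with covariance $\kappa W/N$, plus an independent standard Gumbel variable in each of the $qN$ coordinates. Without noise, (1) is the map $T$ of [16]. With noise, it is the block Gibbs sampler of the associated Boltzmann machine [3].

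We ask three questions.

1. For which $\alpha$ is a pattern surrounded by a free energy barrier?
2. Does the dynamics retrieve patterns up to the same load, and can it be trapped anywhere else?
3. What happens to the dynamics when this load is exceeded?

## 2. Results

Throughout, $q\ge3$ is fixed, $M\ge2$, and $M/N\to\alpha$. "With high probability" means with probability tending to one.

We first describe the prediction. Let
$$\phi(u)=\frac{e^u-1}{e^u+q-1},\qquad \beta_s=\min_{u>0}\frac u{\phi(u)},\qquad \beta_c=\frac{2(q-1)}{q-2}\log(q-1).$$
The numbers $\beta_s<\beta_c<q$ are the spinodal and critical points of the mean field Potts model. Let $u_*$ be the minimizer and $s_*=\phi(u_*)$. For $h\in V$ put $\Lambda(h)=\log\frac1q\sum_{v\in S}e^{v\cdot h}$, so that $\nabla\Lambda(uv_1)=\phi(u)v_1$. With $g$ a standard Gaussian vector in $V$, consider
$$x=\nabla\Lambda(uv_1+\sqrt\tau\,g),\qquad y=\frac{\mathbb E|x|^2}\omega,\qquad \tau=\frac{\alpha\beta^2y}{q(q-1)\big(1-\frac\beta q(1-y)\big)^2}.\tag{2}$$
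For $\beta\le\beta_c$ and small $\alpha$ these equations determine $y$. Set $\phi_{\alpha,\beta}(u)=\mathbb E\,v_1\cdot x/\omega$. The replica symmetric equation for the overlap is
$$s=\phi_{\alpha,\beta}(\beta s).\tag{3}$$

Fix $0<\varrho_0<\omega(1-s_*)$; for $q=3$ one may take $\varrho_0=0.41$. Below, $\alpha^*>0$ is a small constant depending only on $q$ and $\varrho_0$. By Lemma 3.1 there is a smooth increasing function $\beta_M$ on $[0,\alpha^*]$, with $\beta_M(0)=\beta_s$, such that (3) has two solutions $s_-<s_+$ in $(0,1]$ if $\beta_M(\alpha)<\beta\le\beta_c$, and none if $\beta_s\le\beta<\beta_M(\alpha)$. The predicted capacity $\alpha_c(\beta)$ is the inverse function of $\beta_M$. It satisfies
$$\alpha_c(\beta)=\frac{(q-1)(q-2)^2(1-s_*)^2}{q}\,(\beta-\beta_s)+O\big((\beta-\beta_s)^2\big).\tag{4}$$

Our first theorem shows that $\alpha_c$ is the capacity in the positive temperature version of Newman's definition. Let $B_\varrho$ be the Hamming ball of radius $\varrho N$ around a fixed pattern.

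**Theorem 2.1.** *There is $\beta^*>\beta_s$ such that the following holds for every $\beta\in(\beta_s,\beta^*)$ and every $\alpha\in[0,\infty)$.*

1. *If $\alpha<\alpha_c(\beta)$, there are $0<\varrho<\varrho'<\omega$ and $c>0$ such that with high probability*
$$G(B_{\varrho'}\setminus B_\varrho)\le e^{-cN}G(B_\varrho).$$
2. *If $\alpha>\alpha_c(\beta)$, then for all $0<\varrho<\varrho'<\omega$ there is $c>0$ such that with high probability*
$$G(B_\varrho)\le e^{-cN}G(B_{\varrho'}).$$

**Remark 2.2.** Part (2) covers arbitrarily large loads and does not assume replica symmetry there. The theorem rests on the inequality $\beta_s<q$, which lets memories exist while the disordered state is still stable. For $q=2$ this range of temperatures is empty.

The next two theorems describe the dynamics at all loads below $\alpha_c$.

**Theorem 2.3.** *Let $\alpha\le\alpha^*$ and $\beta_M(\alpha)<\beta\le\beta_c$. Fix $\mu$, and let $\sigma(0)$ satisfy $d(\sigma(0),\xi^\mu)\le\varrho_0N$ and be chosen independently of the other patterns. For every $\varepsilon>0$ there is $c>0$ such that the parallel dynamics satisfies*
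$$\mathbb P\big(|s_\mu(\sigma(t))-s_+|\le\varepsilon\ \text{ for all }\log N\le t\le e^{cN}\big)\to1.$$

Let $0=\lambda_0\le\lambda_1\le\dots$ be the eigenvalues of minus the generator. For the parallel dynamics with kernel $P$, this means $I-P$.

**Theorem 2.4.** *Let $\alpha\le\alpha^*$, $\beta_M(\alpha)<\beta\le\beta_c$ and $\varepsilon>0$. There are $c,C>0$ such that with high probability there exist disjoint sets $A_0,\dots,A_M\subset S^N$ with the following properties. On $A_0$ we have $\max_\mu|s_\mu|\le\varepsilon$, and on $A_\mu$, $\mu\ge1$, we have $|s_\mu-s_+|\le\varepsilon$. For both dynamics:*

1. *Started from $G(\cdot\,|A_\mu)$, the dynamics leaves $A_\mu$ before time $e^{cN}$ with probability at most $e^{-cN}$.*
2. *$\lambda_M\le e^{-cN}$ and $\lambda_{M+1}\ge c$.*
3. *From every initial state, the expected time in $[0,e^{cN}]$ spent outside $A_0\cup\dots\cup A_M$ is at most $CN$.*

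Thus the only metastable states are the $M$ memories and one state that recalls nothing. When $\alpha$ crosses $\alpha_c$, only the latter survives.

**Theorem 2.5.** *Let $\alpha\le\alpha^*$, $\beta_s\le\beta<\beta_M(\alpha)$ and $\varepsilon>0$. There are $c,C>0$ such that with high probability, for both dynamics, every initial state and every $t$,*
$$\|\mathrm{law}(\sigma(t))-G\|_{TV}\le C\sqrt N\,e^{-ct},\qquad \mathbb P\big(\max_\mu|s_\mu(\sigma(t))|>\varepsilon\,\big|\,\xi\big)\le C(e^{-ct}+N^{-1}).$$

**Remarks 2.6.** (1) The constants $\alpha^*$ and $\beta^*-\beta_s$ are small and we do not estimate them. We prove nothing at $\alpha=\alpha_c$ or at low temperature.

(2) Without disorder, the dynamical transition at $\beta_s$ is due to Cuff et al. [9]. Gaps above a group of small eigenvalues are proved in [14] for approximately low rank Ising models. Here the number of metastable states may grow linearly with $N$.

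## 3. Proofs

We use the Hubbard–Stratonovich transformation and its local convexity as in [8], and the cavity method as in [20]. Functional inequalities are transferred to the spins as in [4], [5]. We also use the two-scale decomposition of [12] and the localization formula from [18]. The ingredients specific to the Potts network are the comparison in Lemma 3.2 and its strict form in the proof of Theorem 2.1.

Put $\Xi_iz=\sum_\mu z_\mu\xi_i^\mu$ and $\Xi z=(\Xi_iz)_{i\le N}$, so that $W=\Xi\Xi^t$. Consider the probability measure on $S^N\times\mathbb R^M$ proportional to
$$\exp\big(\sigma\cdot\Xi z-N|z|^2/2\kappa\big).\tag{5}$$
Its first marginal is $G$. Its second marginal is
$$Q(dz)\propto e^{-N\Phi(z)}dz,\qquad\Phi(z)=\frac{|z|^2}{2\kappa}-\frac1N\sum_i\Lambda(\Xi_iz).$$
Given $\sigma$, the vector $z$ is Gaussian with mean $\beta s(\sigma)$ and covariance $\kappa I/N$. Given $z$, the spins are independent with weights $e^{\sigma_i\cdot\Xi_iz}$, and $\beta s(\sigma)$ has mean $z-\kappa\nabla\Phi(z)$. A step of (1) consists of these two samplings in turn.

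We use the following standard facts [2], [7].

* **(F1)** If $\nabla^2H\ge K>0$ on a convex set, the probability measure proportional to $e^{-H}$ on it satisfies $\mathrm{Var}\,g\le K^{-1}\int|\nabla g|^2$ and $\mathrm{Ent}\,g^2\le2K^{-1}\int|\nabla g|^2$. Its 1-Lipschitz functions are subgaussian with variance $K^{-1}$, and its marginals inherit the convexity bound. Two such measures on $\mathbb R^n$ are at Wasserstein distance $\mathcal W_2\le K^{-1}\|\nabla H-\nabla H'\|_{L^2}$.
* **(F2)** A convex $L$-Lipschitz function of independent $S$-valued variables is subgaussian with variance $CL^2$. For Gaussian variables convexity is not needed. If the Lipschitz bound holds only outside an exponentially unlikely set, we apply this to a Lipschitz extension.

We take $\beta\in[\beta_s,\beta_c]$ and $J=[-1,\beta_c+2]$. Small parameters $\gamma,r,\delta,\alpha^*$ are chosen in this order, with $\alpha^*\le\delta^2$. A constant multiplying one of them depends only on $q$, $\varrho_0$ and the earlier ones. Other constants may also depend on $\alpha,\beta,\varepsilon$. "Overwhelming probability" means at least $1-e^{-cN}$.

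Put $a(u)=u-\beta\phi_{\alpha,\beta}(u)$ and $\Psi(u)=\kappa^{-1}\int_0^ua$.

**Lemma 3.1.** *There is a smooth increasing $\beta_M$, whose inverse satisfies (4), with the following property. If $\beta<\beta_M(\alpha)$, the only zero of $a$ in $J$ is $0$. If $\beta>\beta_M(\alpha)$, its zeros are $0<u_-<u_+$. They are simple, $a'(0)>0$, and $a'<1$ on $J$.*

*Proof.* The expectations in (2) are smooth in $\tau\ge0$ with bounded derivatives. For small $\alpha$ the equation for $y$ is therefore a contraction, and $\phi_{\alpha,\beta}$ is a smooth perturbation of $\phi$. It vanishes at $0$ by symmetry, and its derivative is positive on $J$.

We have $(u\phi'-\phi)'=u\phi''$, and $\phi''$ changes sign only at $\log(q-1)>0$. Hence the only critical point of $\phi(u)/u$ is a nondegenerate maximum at $u_*$. This shape persists for $\phi_{\alpha,\beta}(u)/u$ on $J$. Define $\beta_M$ by $m(\alpha,\beta_M)=1$, where $m(\alpha,\beta)=\max_J\beta\phi_{\alpha,\beta}(u)/u$. Note that $m(0,\beta)=\beta/\beta_s$.

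Since $\Delta\Lambda=\omega-|\nabla\Lambda|^2$, the $\tau$-derivative of $\mathbb E\,v_1\cdot x/\omega$ at $\tau=0$ is $-\phi\phi'$. As $\beta_s\phi'(u_*)=1$, implicit differentiation gives
$$\beta_M'(0)=\frac{\beta_s^2s_*^2}{q(q-1)(1-\beta_s(1-s_*^2)/q)^2}>0.$$
Substituting $q\phi'=(1-\phi)(1+(q-1)\phi)$ yields (4). $\square$

We have $u_\pm=\beta s_\pm$. Next write $\kappa\,\mathbb E\nabla\Phi(z)=z-\beta f(z)$, where $f_\mu(z)=\omega^{-1}\mathbb E\,\xi_1^\mu\cdot\nabla\Lambda(\Xi_1z)$.

**Lemma 3.2.** *For all $z$, the number $f_\mu(z)$ lies between $0$ and $\phi(z_\mu)$. There are $\ell\in(0,\log(q-1))$ and $c_0>0$, depending only on $q$, such that for $\mu\neq\nu$ and $z_\mu,z_\nu\ge\ell$,*
$$\beta(f_\mu(z)+f_\nu(z))\le z_\mu+z_\nu-c_0.$$

*Proof.* Give the colors probabilities proportional to $e^{v\cdot\Xi_1z}$. Let $p$ be the probability of the color $\xi_1^\mu$ when $z_\mu$ is replaced by $0$. Then $\mathbb Ep=1/q$, and with $b=e^{z_\mu}$,
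$$\frac1q+\omega f_\mu=\mathbb E\frac{bp}{1+(b-1)p}.\tag{6}$$
For $b\ge1$ the integrand is concave in $p$ and at least $p$. For $b\le1$ it is convex and at most $p$. Jensen's inequality gives the first claim.

Now let $n=q-1$, $b_1=e^{z_\mu}\geq1$ and $b_2=e^{z_\nu}\geq1$. If $\xi_1^\mu=\xi_1^\nu$, the common color has mean probability at most $b_1b_2/(b_1b_2+n)$. Otherwise let $p_1,p_2$ be the probabilities of the two colors when both coordinates are replaced by $0$. Their actual total probability is $Y/(Y+1-p_1-p_2)$, where $Y=b_1p_1+b_2p_2$. By exchangeability and concavity, its mean can only increase if we replace $Y$ by $\frac12(b_1+b_2)(p_1+p_2)$, and then $p_1+p_2$ by $2/q$. Thus
$$f_\mu+f_\nu\le H:=\frac{b_1+b_2}{b_1+b_2+n-1}-\frac2{b_1b_2+n}.$$

Suppose $b_1,b_2\ge n$ and write $b_1b_2=n^2x$. Then $b_1+b_2+n-1\le(3n-1)x$ and $b_1b_2+n\le n(n+1)x$. Therefore
$$n\Big(\frac{z_\mu+z_\nu}{\beta_c}-H\Big)\ge\frac{n-1}{2\log n}\log x+\Big(\frac{n(n-1)}{3n-1}+\frac2{n+1}\Big)\frac1x-1\ge k\log x+\frac{16}{15x}-1,$$
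where $k=1/(2\log2)$. The minimum of the right side is $k(1+\log\frac{16}{15k})-1>0.003$. The left side is continuous and tends to infinity with $z_\mu+z_\nu$. So it remains bounded away from zero on $[\ell,\infty)^2$ for some $\ell<\log n$. $\square$

Define the ball $\mathcal T_0(r)=\{|z|\le r\}$ and the tubes
$$\mathcal T_\mu(r)=\{\ell\le z_\mu\le\beta_c+1,\ |z-z_\mu e_\mu|\le r\}.$$
Let $R$ be a large constant depending on $q$. Since $\xi_i^\mu$ has covariance $I_V/q$, the matrix $\kappa\,\mathbb E\nabla^2\Phi(ue_\mu)$ is diagonal. Its entry at $\mu$ is $1-\beta\phi'(u)$, and all its other diagonal entries are
$$1-\tfrac\beta q(1-\phi(u)^2)\ge1-\beta_c/q>0.\tag{7}$$

**Lemma 3.3.** *On an event $\Omega$ of overwhelming probability:*

* *(a) $\|\Xi\|^2\le CN$;*
* *(b) $|\nabla\Phi(z)-\mathbb E\nabla\Phi(z)|\le\delta$ for $|z|\le R$;*
* *(c) $\|\nabla^2\Phi(ue_\mu+w)-\mathbb E\nabla^2\Phi(ue_\mu)\|\le\gamma$ for all $\mu$, $u\in J$ and $|w|\le r$;*
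* *(d) $|\nabla\Phi|\ge cr$ outside $\bigcup_{\mu=0}^M\mathcal T_\mu(r/4)$.*

*Proof.* For a unit vector $x$, the variables $|\Xi_ix|$ are independent and uniformly subgaussian. Bernstein's inequality and a net of $9^M$ unit vectors show that the rows in a given set $I$ satisfy $\|\Xi_I\|^2\le C(|I|+M+t)$ with probability at least $1-e^{-t}$. This gives (a). By a union bound it also gives, for fixed $\eta>0$,
$$\max_{|I|\le\eta N}\|\Xi_I\|^2\le C(\eta\log(e/\eta)+\alpha^*)N.$$

For fixed $z$ and $x$, Bernstein's inequality also shows that $x\cdot\nabla\Phi(z)$ and $x\cdot\nabla^2\Phi(z)x$ deviate from their means by a fixed amount with probability at most $e^{-cN}$. For small $\alpha^*$ this survives a union bound over nets of size $C^M$. Since $\nabla\Phi$ is Lipschitz by (a), we get (b).

If $|z-z'|\le2r$, at most $CrN$ sites have $|\Xi_i(z-z')|>\sqrt r$. So the Hessians at $z$ and $z'$ differ by at most $C(\sqrt r+r\log(1/r)+\alpha^*)$. A grid in $u$ now gives (c).

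For $|z|\ge R$, (d) follows from (a). For $|z|\le R$ it suffices, by (b), to bound $|z-\beta f(z)|$ from below. If two coordinates are at least $\ell$, use Lemma 3.2. If one exceeds $\beta_c+1$, use $f_\mu\le1$. Otherwise the coordinates below $\ell$ form a vector of norm at least $r/4$. Each of them satisfies $|z_\nu-\beta f_\nu|\ge(1-\beta_c\phi(\ell)/\ell)|z_\nu|$. This factor is positive, because $\phi(u)/u$ is increasing up to $u=\log(q-1)$, where it equals $1/\beta_c$. $\square$

We now single out one pattern, say $\mu=1$, and write $z=(u,w)$ with $u\in J$. Choose a smooth convex radial function $\Theta(w)$ that vanishes for $|w|\le r/2$, has a large positive Hessian for $|w|\ge r$, and has second and third derivatives bounded independently of $M$. On $\Omega$, by (a), (c) and (7), we have $\nabla_w^2(\Phi+\Theta)\ge c$ for all $w$, with $c$ depending only on $q$. Define probability measures $Q_u$ and a function $\Psi_N$ by
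$$e^{-N(\Phi(u,w)+\Theta(w))}\,dw=e^{-N\Psi_N(u)}\,Q_u(dw).$$
Since $|\nabla_w\Phi(u,0)|\le\delta$, (F1) gives
$$Q_u(|w|>C\delta)\le e^{-cN},\qquad\mathcal W_2(Q_u,Q_{u'})\le C|u-u'|,\tag{8}$$
with $C$ depending only on $q$. On $\{u\in J,\ |w|\le r/2\}$, the measure $Q$ is proportional to $e^{-N\Psi_N(u)}du\,Q_u(dw)$. Also $\Psi_N'(u)=Q_u(\partial_u\Phi)$.

**Lemma 3.4.** *With probability at least $1-CN^{-2}$,*
$$\sup_J\big(|\Psi_N'-\Psi'|+|\Psi_N''-\Psi''|\big)=o(1).$$

*Proof.* By permuting colors at each site we may assume $\xi_i^1=v_1$. In this proof $\Xi$ contains only the patterns $\nu\ge2$, and $\alpha$ stands for $(M-1)/N$. Let $\langle\cdot\rangle$ denote the average under (5), with $u$ frozen and the factor $e^{-N\Theta}$ included.

The proofs of (a)–(c), and hence the convexity and (8), remain valid if some of the $\xi_i^\nu$ are replaced by Gaussian vectors of the same covariance and one is replaced by $0$. For every $\Xi$ we have
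$$w\cdot\nabla_w(\Phi+\Theta)\ge|w|^2/\kappa-\|\Xi\||w|/\sqrt N.$$
So the moments of $|w|$ are bounded by polynomials in $\|\Xi\|/\sqrt N$, and $\Omega^c$ contributes negligibly to the expectations in Steps 1–3.

*Step 1: Gaussian patterns.* We replace the entries one at a time. Set $\xi_i^\nu=0$. The marginal density of $w_\nu$ is $e^{-N\psi}$ with $\psi''\ge c$, and
$$\psi'(0)=-\frac1N\sum_j\xi_j^\nu\cdot\langle\sigma_j\,|\,w_\nu=0\rangle.$$
The conditional averages do not depend on $\xi^\nu$, so $\mathbb E|\psi'(0)|^3\le CN^{-3/2}$. By (F1), $w_\nu$ is subgaussian with variance $C/N$ around a point of size at most $C|\psi'(0)|$, which is bounded on $\Omega$.

Giving the entry the value $\zeta$ changes $-N\Psi_N$ by $\log\langle e^{w_\nu\zeta\cdot\sigma_i}\rangle$. Expand this to second order in $\zeta$. The two laws of $\zeta$ have the same first two moments. The remainder is at most
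$$C|\zeta|^3\langle|w_\nu|^3e^{|w_\nu||\zeta|}\rangle\langle e^{|w_\nu||\zeta|}\rangle,$$
whose expectation on $\Omega$ is $O(N^{-3/2})$. Replacing all entries therefore changes $\mathbb E\Psi_N(u)$ by $O(N^{-1/2})$.

*Step 2: the cavity equations.* Let the patterns be Gaussian. Upper indices denote independent samples from $\langle\cdot\rangle$. Put
$$p_0=\mathbb E\langle|w|^2\rangle,\qquad p=\mathbb E\langle w^1\cdot w^2\rangle,\qquad y=\mathbb E\langle\sigma^1\cdot\sigma^2\rangle/\omega N.$$
Changing $\Xi$ to $\Xi'$ within $\Omega$ changes $\nabla_w\Phi$ by at most $C(1+|w|)\|\Xi-\Xi'\|/\sqrt N$. By (F1), $\langle|w|^2\rangle$ and $|\langle w\rangle|^2$ are thus $C/\sqrt N$-Lipschitz on $\Omega$. By (F1) and (F2), $|w|^2$ and $w^1\cdot w^2$ have variance $O(1/N)$ under $\mathbb E\langle\cdot\rangle$.

Integration by parts in $w^1$ gives, up to exponentially small terms,
$$p_0=\kappa\alpha+\frac\kappa N\mathbb E\langle\sigma^1\cdot\Xi w^1\rangle,\qquad p=\frac\kappa N\mathbb E\langle\sigma^1\cdot\Xi w^2\rangle.$$
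The covariance of $\sigma\cdot\Xi w$ and $\sigma'\cdot\Xi w'$ is $(\sigma\cdot\sigma')(w\cdot w')/q$. Gaussian integration by parts in $\Xi$ then gives, up to $O(N^{-1/2})$,
$$p_0=\kappa\alpha+\tfrac\beta q(p_0-yp),\qquad p=\tfrac\beta q(p+yp_0-2yp).$$
Solving these equations shows that $\tau=p/q$ satisfies the last equation of (2) up to $O(N^{-1/2})$.

Let $\langle\cdot\rangle_-$ be the average without site $N$, and put $\bar w=\langle w\rangle_-$ and $\tilde w=w-\bar w$. By (F1), $|\bar w-\langle w\rangle|\le CN^{-1/2}$. The law of $\sigma_N$ is proportional to
$$e^{v\cdot(uv_1+\Xi_N\bar w)}L_v,\qquad L_v=\langle e^{v\cdot\Xi_N\tilde w}\rangle_-.$$
Averaging over $\Xi_N$,
$$\mathbb EL_v=\big\langle e^{\omega|\tilde w|^2/2q}\big\rangle_-,\qquad\mathbb EL_v^2=\big\langle e^{\omega|\tilde w^1+\tilde w^2|^2/2q}\big\rangle_-.$$
The first quantity is at least $1$ and does not depend on $v$. Since $\langle(\tilde w^1\cdot\tilde w^2)^2\rangle_-\le C/N$, the variance of $L_v$ is $O(N^{-1/2})$. Hence $\langle\sigma_N\rangle=\nabla\Lambda(uv_1+\Xi_N\bar w)+O(N^{-1/4})$ in $L^2$. So all of (2) holds up to $O(N^{-1/4})$. As the equation for $y$ is a contraction,
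$$\mathbb E\Psi_N'(u)=u/\kappa-\mathbb E\,v_1\cdot\langle\sigma_N\rangle=\Psi'(u)+O(N^{-1/4}).$$

*Step 3: concentration.* Return to Potts patterns. The function $-N\Psi_N(u)$ is convex in $\Xi$, with gradient of norm at most $C\sqrt N$ on $\Omega$. Steps 1 and 2, (F2) and a grid in $u$ give, with probability at least $1-N^{-3}$,
$$\sup_J|\Psi_N-\Psi_N(0)-\Psi|\le CN^{-1/4}.\tag{9}$$

*Step 4: the third derivative.* Work on $\Omega$. Let $w_t$ solve
$$dw_t=-\nabla_w(\Phi+\Theta)(u,w_t)\,dt+\sqrt{2/N}\,dB_t,\qquad w_0=0.$$
Let $w^{(i)}_t$ solve the same equation, with the same Brownian motion, but without site $i$. Dots denote derivatives in $u$. Put $h_j=uv_1+\Xi_jw$, $D_j=\nabla^2\Lambda(h_j)$ and $H_t=\max_j|\dot h_j|$. Strong convexity gives
$$|\dot w|+|\dot w^{(i)}|\le C,\qquad\sum_j|\dot h_j|^2\le CN,\qquad|w-w^{(i)}|\le C\sqrt M/N.$$

The difference $\dot w-\dot w^{(i)}$ solves a linear equation damped by the Hessian of the system without site $i$, which is at least $c$. Its forcing term is
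$$\frac1N\Xi_i^tD_i\dot h_i+\frac1N\sum_{j\ne i}\Xi_j^t(D_j-D_j^{(i)})\dot h_j-\big(\nabla^2\Theta(w)-\nabla^2\Theta(w^{(i)})\big)\dot w.$$
By (a) and $\|\Xi_i\|\le\sqrt M$, this has norm at most $C(1+H_t)\sqrt M/N$. Therefore
$$H_t\le1+\max_i|\Xi_i\dot w_t^{(i)}|+C\alpha^*\int_0^te^{-c(t-t')}(1+H_{t'})\,dt'.$$
The vector $\dot w^{(i)}$ is independent of $\Xi_i$ and bounded on $\Omega$. So the maximum, restricted to $\Omega$, has $L^{100}$ norm at most $CN^{1/100}$. For small $\alpha^*$ it follows that $\sup_t\|H_t\mathbf 1_\Omega\|_{100}\le CN^{1/100}$.

The vector $\ddot w$ solves a damped linear equation with forcing of norm at most
$$C+C\Big(\frac1N\sum_j|\dot h_j|^4\Big)^{1/2}\le C(1+H_t).$$
So it obeys the same $L^{100}$ bound. The second $u$-derivative of $(\partial_u\Phi)(u,w_t)$ is at most $C(1+|\ddot w_t|)$. As $t\to\infty$, the Brownian mean of $(\partial_u\Phi)(u,w_t)$ tends to $\Psi_N'(u)$. Fatou's lemma, applied to second difference quotients, gives $\mathbb E\,\mathbf 1_\Omega|\Psi_N'''(u)|^{100}\le CN$. Hence $\int_J|\Psi_N'''|^{100}\le N^4$ with probability at least $1-CN^{-3}$.

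By (9), every interval of length $2N^{-1/10}$ in $J$ contains a point where $|\Psi_N''-\Psi''|\le CN^{-1/20}$. By Hölder's inequality, the oscillation of $\Psi_N''-\Psi''$ on such an interval is $O(N^{-0.099+0.04})$. Thus $\Psi_N''\to\Psi''$ uniformly. Together with (9), this gives $\Psi_N'\to\Psi'$. $\square$

By a union bound, Lemma 3.4 holds for all patterns at once with high probability. Until the proof of Theorem 2.1 we work on this event and on $\Omega$. Write $\mathcal D(g)=\int|\nabla g|^2dQ$.

**Lemma 3.5.**

1. *If $\beta>\beta_M(\alpha)$, then $\int g^2dQ\le C\mathcal D(g)/N$ on a subspace of codimension at most $M+1$.*
2. *If $\beta<\beta_M(\alpha)$, then $\mathrm{Ent}_Q\,g^2\le C\mathcal D(g)/N$ for all $g$.*

*Proof.* Choose smooth functions with $\chi_0^2+\dots+\chi_M^2+\chi_\infty^2=1$ and $\chi_\mu=1$ on $\mathcal T_\mu(r/4)$. We take $\chi_0$ supported in $\mathcal T_0(r/2)$, and $\chi_\mu$, $\mu\ge1$, supported in $\{\ell/2\le u\le\beta_c+2,\ |w|\le r/2\}$. These $M+1$ supports are disjoint, so we can arrange $\sum_k|\nabla\chi_k|^2\le C$. With $g_k=\chi_kg$,
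$$\sum_k\mathcal D(g_k)\le\mathcal D(g)+C\int g^2dQ.\tag{10}$$
Expanding $\int|\nabla(ge^{-N\Phi/2})|^2dz\ge0$ gives
$$\mathcal D(g)\ge\int\Big(\frac{N^2}4|\nabla\Phi|^2-\frac N2\Delta\Phi\Big)g^2\,dQ.\tag{11}$$
Since $\Delta\Phi\le M/\kappa$, Lemma 3.3(d) gives $\mathcal D(g_\infty)\ge cN^2\int g_\infty^2dQ$. On $\mathcal T_0(r/2)$ the function $\Phi$ is strongly convex. So $\mathcal D(g_0)\ge cN\int g_0^2dQ$ if $\int g_0\,dQ=0$.

(1) For $\mu\ge1$ put $\bar g(u)=Q_u(g_\mu)$. Then $\bar g'=Q_u(\partial_ug_\mu)-N\,\mathrm{Cov}_{Q_u}(g_\mu,\partial_u\Phi)$. As $\partial_u\Phi$ is Lipschitz, (F1) gives
$$|\bar g'|^2\le C\,Q_u(|\nabla g_\mu|^2),\qquad Q_u(g_\mu^2)\le\bar g^2+\frac CNQ_u(|\nabla g_\mu|^2).$$
This leaves a one-dimensional problem with weight $e^{-N\Psi_N}$.

By Lemmas 3.1 and 3.4, $\Psi_N''\ge c$ on an interval around $u_+$. There (F1) applies under one linear condition. Outside a smaller interval, either $|\Psi_N'|\ge c$ or $\Psi_N''\le-c$. There the bracket in the one-dimensional form of (11) is at least $cN$. Localizing once more as in (10), we get $\mathcal D(g_\mu)\ge cN\int g_\mu^2dQ$ under one linear condition. Summing in (10) proves (1).

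(2) Now $\Psi_N'\ge c$ on the support of $\chi_\mu$, $\mu\geq1$. The entropy inequality and (F1) give
$$\big|Q_u\big(g_\mu^2(\partial_u\Phi-\Psi_N')\big)\big|\le C\Big(\frac{Q_u(g_\mu^2)\,\mathrm{Ent}_{Q_u}g_\mu^2}N\Big)^{1/2}\le\frac CN\big(Q_u(g_\mu^2)\,Q_u(|\nabla g_\mu|^2)\big)^{1/2}.$$
Also $N\int g_\mu^2\,\partial_u\Phi\,dQ=2\int g_\mu\partial_ug_\mu\,dQ$. Together these give $\mathcal D(g_\mu)\ge cN^2\int g_\mu^2dQ$, with no linear condition. By (10), $Q$ satisfies a Poincaré inequality with constant $C/N$. Taking $g=1$ shows that $Q(\mathcal T_0(r/2))\to1$.

Write $Q=e^Y\mathcal N(0,\kappa I/N)$. By (a) and $\Lambda\ge0$, we have $Y\ge-CN$ and $|\nabla Y|\le CN$. The Gaussian logarithmic Sobolev inequality for $g_ke^{Y/2}$ gives
$$\mathrm{Ent}_Q\,g_k^2\le C\mathcal D(g_k)/N+CN\int g_k^2dQ.$$
For $k\ne0$ the last term is at most $C\mathcal D(g_k)/N$. For $k=0$ we use (F1) instead, which gives the bound $C\mathcal D(g_0)/N+C\int g_0^2dQ$. By subadditivity of entropy and (10),
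$$\mathrm{Ent}_Q\,g^2\le C\mathcal D(g)/N+C\int g^2dQ.$$
Rothaus' inequality $\mathrm{Ent}\,g^2\le\mathrm{Ent}(g-Qg)^2+2\,\mathrm{Var}\,g$ and the Poincaré inequality remove the last term. $\square$

*Proof of Theorem 2.4.* We may assume that $\varepsilon$ is small. For $0<\lambda\le1$ put
$$Z_\mu(\lambda)=\{|u-u_+|\le\lambda\varepsilon,\ |w|\le\lambda r/2\},\qquad Z_0(\lambda)=\{\max_\nu|z_\nu|\le\lambda\varepsilon,\ |z|\le\lambda r/2\}.$$
Let $A_\mu=\{\sigma:\beta s(\sigma)\in Z_\mu(2/3)\}$. Let $G_\mu$ be the law of $\sigma$ under (5), given $z\in Z_\mu(1)$.

Fix $\eta>0$ and condition on $z\in Z_\mu(1)$, $\mu\ge1$. By Lemma 3.4, (8) and (F1), with overwhelming probability $|u-u_+|\le\eta$, $|\partial_u\Phi|\le\eta$ and $|w|\le C\delta$. For $\mu=0$ the same holds for every coordinate, with $0$ in place of $u_+$. Given $z$, by (F2), with overwhelming probability $\beta s$ is within $C\delta$ of $z-\kappa\nabla\Phi(z)$ in norm, and within $\eta$ in each coordinate. Hence
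$$G_\mu\big(\beta s\in Z_\mu(1/3)\big)\ge1-e^{-cN}.\tag{12}$$
The density $dG_\mu/dG$ is proportional to $\mathbb P(z\in Z_\mu(1)\,|\,\sigma)$, which is at least $1-e^{-cN}$ on $A_\mu$. So $G_\mu$ and $G(\cdot\,|A_\mu)$ are exponentially close in total variation.

A single spin change moves $s$ by $O(N^{-1/2})$. By (12), the sequential dynamics started from $G(\cdot\,|A_\mu)$ leaves $A_\mu$ at an exponentially small rate. A parallel step from $G_\mu$ first produces a point whose law is at most $Q/Q(Z_\mu(1))$, and which lies in $Z_\mu(1)$ with overwhelming probability. Its law is thus exponentially close to $Q(\cdot\,|Z_\mu(1))$, and the law of the next configuration is exponentially close to $G_\mu$.

So both Dirichlet forms satisfy $\mathcal E(\mathbf 1_{A_\mu})\le e^{-cN}G(A_\mu)$. By stationarity, the probability of leaving $A_\mu$ by time $t$ is at most $te^{-cN}$. This proves (1). The min-max principle gives $\lambda_M\le(M+1)e^{-cN}$.

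For a function $f$ on $S^N$ put $g(z)=\mathbb E[f\,|\,z]$. Then $\nabla g=\mathrm{Cov}(f,\Xi^t\sigma\,|\,z)$, so $|\nabla g|^2\le CN\,\mathrm{Var}(f|z)$. By Lemma 3.5(1), on a subspace of codimension at most $M+1$,
$$G(f^2)=\mathbb E\,\mathrm{Var}(f|z)+\int g^2dQ\le C\,\mathbb E\,\mathrm{Var}(f|z).$$
The quantity $\mathbb E\,\mathrm{Var}(f|z)$ is the parallel Dirichlet form. Since the spins are independent given $z$, it is at most the sequential form $\sum_i\mathbb E\,\mathrm{Var}(f\,|\,\sigma_j,j\ne i)$. Thus $\lambda_{M+1}\ge c$, which completes (2).

It follows that the span of the $\mathbf 1_{A_\mu}$ is exponentially close to the span of the first $M+1$ eigenfunctions. The two spaces have the same dimension, so their orthogonal projections differ by at most $e^{-cN}$ in norm. Hence for every $f$,
$$G\big(f^2;\ \sigma\notin\textstyle\bigcup_\mu A_\mu\big)\le C\mathcal E(f)+e^{-cN}G(f^2).$$
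Apply this to $f=\sqrt{h_t}$, where $h_t$ is the density of $\sigma(t)$ with respect to $G$. Since $\mathrm{Var}\sqrt h\le\mathrm{Ent}\,h$, the entropy of $h_t$ decreases at a rate of at least $\mathcal E(\sqrt{h_t})$. By (a), $\mathrm{Ent}\,h_0\le CN$. Summing over time proves (3). $\square$

*Proof of Theorem 2.5.* Let $f\ge0$ and $g=\mathbb E[f\,|\,z]$. Hoeffding's lemma and the entropy inequality give $|\nabla g|^2\le CNg\,\mathrm{Ent}(f|z)$. By Lemma 3.5(2),
$$\mathrm{Ent}_Gf=\mathrm{Ent}_Q\,g+\mathbb E\,\mathrm{Ent}(f|z)\le C\,\mathbb E\,\mathrm{Ent}(f|z)\le C\sum_i\mathbb E\,\mathrm{Ent}(f\,|\,\sigma_j,j\ne i).$$
For both dynamics the relative entropy at time $t$ is therefore at most $CNe^{-ct}$. Pinsker's inequality gives the first claim.

We saw that $Q(\mathcal T_0(r/2))\to1$. So by Lemma 3.4 the median of each $|z_\mu|$ tends to zero. Lemma 3.5(2) implies Gaussian concentration at scale $N^{-1/2}$, and $z_\mu-\beta s_\mu$ is Gaussian with variance $\kappa/N$. Thus $G(\max_\mu|s_\mu|>\varepsilon)\le e^{-cN}$. The entropy inequality gives the second claim. $\square$

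Near $\alpha_c$ the barrier around a memory is arbitrarily low. To prove Theorem 2.3 we must show that the dynamics does not overshoot it.

Let $K$ be the following Markov kernel on $\mathbb R^M$: project $z$ onto $J\times\{|w|\le r\}$, sample $\sigma$ given the projected point, and sample $z'$ given $\sigma$. Put $\theta=(1+\beta_c/q)/2<1$.

**Lemma 3.6.** *If $g$ is 1-Lipschitz, then $Kg$ is $C$-Lipschitz and $\mathrm{Var}(g(z')\,|\,z)\le C/N$. If moreover $g$ depends only on $w$, then $Kg$ is $\theta$-Lipschitz in $w$.*

*Proof.* We may assume that $z$ is its own projection. Let $\tilde g=g*\mathcal N(0,\kappa I/N)$, $f(\sigma)=\tilde g(\beta s(\sigma))$, and
$$\Sigma=N^{-1}\mathrm{Cov}(\Xi^t\sigma\,|\,z)=I/\kappa-\nabla^2\Phi(z).$$
Changing $\sigma_i$ to a given color $v$ moves $\beta s$ by $\Delta_i=\frac\kappa N\Xi_i^t(v-\sigma_i)$. The Gram matrix of the $\Delta_i$ has norm at most $C/N$ and diagonal at most $C\alpha^*/N$. By Schur's inequality, its $k$-th entrywise power has norm at most $\frac CN(C\alpha^*/N)^{k-1}$. The Hermite expansion of $\nabla g$ gives $\|\nabla^k\tilde g\|_{HS}^2\le(k-1)!\,(N/\kappa)^{k-1}$. Hence
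$$\sum_{k\ge2}\frac1{k!}\Big(\sum_i\big(\nabla^k\tilde g\cdot\Delta_i^{\otimes k}\big)^2\Big)^{1/2}\le C\sqrt{\alpha^*/N}.$$
Insert the Taylor series of $\tilde g$ into the Efron–Stein inequality. This gives
$$\sqrt{N\,\mathrm{Var}(f|z)}\le\kappa\sup(\nabla\tilde g\cdot\Sigma\nabla\tilde g)^{1/2}+C\sqrt{\alpha^*}.$$
With Gaussian concentration for $z'$ given $\sigma$, the variance bound follows. For a unit vector $x$,
$$x\cdot\nabla Kg=\mathrm{Cov}(f,\sigma\cdot\Xi x\,|\,z)\le\big(N\,\mathrm{Var}(f|z)\ x\cdot\Sigma x\big)^{1/2}.$$
Finally $\|\Sigma\|\le C$, and by (c) and (7) the $w$-block of $\kappa\Sigma$ has norm at most $\beta_c/q+\kappa\gamma$. $\square$

*Proof of Theorem 2.3.* By independence, $\sum_{\nu\ne\mu}s_\nu(\sigma(0))^2\le C\alpha^*$ with high probability. Fix such a cue, sample $z_0$ given $\sigma(0)$, and run the chain $z_t=(U_t,w_t)$ with kernel $K$. By Lemma 3.6, Lipschitz functions of $z_t$ have variance $O(1/N)$ for each fixed $t$. Put
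$$u_t=\mathbb EU_t,\qquad d_t=\mathcal W_1(\mathrm{law}(w_t),Q_{u_t}).$$
By (b) and (c), $\mathbb E|w_{t+1}|\le\theta\,\mathbb E|w_t|+C\delta$. So $\mathbb E|w_t|\le C\delta$ and $d_t\le C\delta$.

If $u$ is frozen, the transition of $w$ preserves $Q_u$ up to $o(1)$ in $\mathcal W_1$. Indeed, by (8), neither the projection nor $\Theta$ is felt, except with exponentially small probability. Pass to a subsequence along which all $u_t,d_t$ converge. Lemmas 3.4 and 3.6, (8), and the bound $|\nabla_w\partial_u\Phi|\le\gamma$ from (c) show that the limits satisfy
$$|u_{t+1}-u_t+a(u_t)|\le\kappa\gamma d_t,\qquad d_{t+1}\le\theta d_t+C|u_{t+1}-u_t|,\tag{13}$$
as long as they lie in $J$. Here $C$ depends only on $q$. We claim that $u_t\to u_+$ and $d_t\to0$.

Choose $\eta>0$ so that $u_*+\eta<\beta_s(1-\varrho_0/\omega)\le u_0$ and $|1-\beta_s\phi'|\le(1-\theta)/8$ on $I=[u_*-\eta,u_*+\eta]$. Then choose $\eta'>0$ so that, for $\beta\le\beta_s+\eta'$ and small $\alpha^*$,
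$$|u_+-u_*|\le\eta/4,\qquad|a'|\le(1-\theta)/4\ \text{ on }I,\qquad a\ge c\ \text{ on }[u_*+\eta/2,\beta].$$

*Case $\beta\le\beta_s+\eta'$.* We show by induction that
$$u_t>u_+\quad\text{and}\quad\kappa\gamma d_t\le a(u_t)/2.\tag{14}$$
This is automatic when $u_t\ge u_*+\eta/2$, since $d_t\le C\delta$. If $u_t\ge u_*+\eta$, then $u_{t+1}\ge u_*+\eta/2$, because $u-a(u)$ is increasing and $a(u_*+\eta)\le5\eta/16$.

It remains to treat $u_t\in I$ satisfying (14). Then $u_t-u_{t+1}$ lies between $a(u_t)/2$ and $3a(u_t)/2$. Therefore $u_{t+1}>u_+$, and
$$a(u_{t+1})\ge\big(1-\tfrac38(1-\theta)\big)a(u_t),\qquad\kappa\gamma d_{t+1}\le(\theta+C\gamma)\,a(u_t)/2.$$
For small $\gamma$ this gives (14) at time $t+1$. So $u_t$ decreases, $a(u_t)\to0$, and the claim follows.

*Case $\beta>\beta_s+\eta'$.* Now $a(u_*)\le-c\eta'$, so (13) and monotonicity give $u_t\ge u_*$ for all $t$. By (13) and $a'<1$,
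$$\kappa\Psi(u_{t+1})\le\kappa\Psi(u_t)-\tfrac12a(u_t)^2+C\gamma^2d_t^2,$$
$$d_{t+1}^2\le\big(\tfrac{1+\theta^2}2+C\gamma^2\big)d_t^2+Ca(u_t)^2.$$
So $\kappa\Psi(u_t)+\gamma d_t^2$ decreases by at least $c\gamma(a(u_t)^2+d_t^2)$ at each step. The only zero of $a$ above $u_*$ is $u_+$, and the claim follows.

Let $\zeta>0$. By the claim, for some fixed $t$ and all large $N$, the law of $z_t$ is within $\zeta^2$ of $Q(\cdot\,|Z_\mu(1))$ in $\mathcal W_1$. So we can couple $z_t$ with a sample $\tilde z$ from this law so that $|z_t-\tilde z|\le\zeta$ with probability at least $1-\zeta$. On that event, (a) gives $\mathbb P(\sigma|z_t)\le e^{C\zeta N}\mathbb P(\sigma|\tilde z)$ for every $\sigma$.

With high probability no projection has occurred up to time $t$, so the chain agrees with (1). By the proof of Theorem 2.4(1), the probability of being outside $A_\mu$ at some time in $[t+1,e^{cN}]$ is at most $\zeta+e^{(C\zeta-c)N}+o(1)$. Since $\zeta$ and the subsequence are arbitrary, the theorem follows. $\square$

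*Proof of Theorem 2.1.* Now $\alpha$ is arbitrary. Take $\mu=1$ and $\beta^*\le\min(\beta_M(\alpha^*),(\beta_s+\beta_c)/2)$. For the $N+1$ possible values $x$ of $s_1$ put
$$F_N(x)=\frac1N\log\sum_{\sigma:\,s_1(\sigma)=x}e^{\beta\omega N|s(\sigma)|^2/2},$$
and interpolate linearly. With overwhelming probability $\|\Xi\|^2\le C(1+\alpha)N$. Changing $\omega|x-x'|N$ spins then shows that $|F_N(x)-F_N(x')|\le C|x-x'|^{1/2}$. By (F2), $F_N(x)$ is concentrated. So every subsequence has a further subsequence along which $F_N$ converges uniformly, in probability, to a deterministic continuous function $F$. We determine the local maxima of any such $F$ in $(0,1]$.

*Step 1: a strict form of Lemma 3.2.* Let $\hat s\in(0,1]$ be a local maximum and $u=\beta\hat s$. Choose $L$ so large that $F(x)-L(x-\hat s)^2$ has its unique global maximum at $\hat s$. Let $\langle\cdot\rangle$ be the average under the probability measure proportional to $G\,e^{-NL(s_1-\hat s)^2}$. Then $s_1\to\hat s$ in probability under $\mathbb E\langle\cdot\rangle$.

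Omit the term $i=1$ from $s_1$ in the weights, and let $(p_v)_{v\in S}$ be the resulting law of $\sigma_1$. It is independent of $\xi_1^1$. Restoring the term multiplies the weights by a factor that is bounded above and below, and equals $e^{u\,\xi_1^1\cdot\sigma_1}+o(1)$ in probability. So, as in (6), with $p=p_{\xi_1^1}$,
$$\frac1q+\omega\hat s=\mathbb E\frac{e^up}{1+(e^u-1)p}+o(1).$$
Jensen's inequality gives $\hat s\le\phi(u)$. This forces $u\ge\log(q-1)$, so
$$\log(q-1)/\beta_c\le\hat s\le\phi(\beta_c).\tag{15}$$
In particular the integrand is uniformly concave. Moreover $\phi(u)-\hat s\le u/\beta_s-u/\beta\le\beta-\beta_s$. Therefore
$$\limsup\mathbb E\sum_v(p_v-1/q)^2=q\limsup\mathrm{Var}\,p\le C(\beta-\beta_s).$$
For uniform $(p_v)$ the mean of $\sigma_1$ would be $\phi(u)\xi_1^1+o(1)$. With $\bar\sigma_i=\langle\sigma_i\rangle$ we conclude that
$$\zeta^2:=\limsup\mathbb E|\bar\sigma_1-\hat s\,\xi_1^1|^2\le C(\beta-\beta_s).\tag{16}$$
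Here and in Step 2, the constants in terms that do not vanish as $N\to\infty$ depend only on $q$.

*Step 2: large loads.* We show that the other patterns prevent $\zeta$ from being small. Define
$$h_i=\frac1{\omega N}\sum_{\nu\ge2}\sum_{j\ne i}(\xi_j^\nu\cdot\xi_j^1)\,\xi_i^\nu,\qquad Y=\frac1{\omega N}\sum_ih_i\cdot\sigma_i,\qquad X=\sum_{\nu\ge2}s_\nu(\xi^1)s_\nu(\sigma).$$
The vector $h_i$ is centered and independent of $\xi_i^1$, and $\mathbb E|h_i|^2\le M/N$. Up to $o(1)$ we thus have
$$\mathbb E\langle Y^2\rangle\le C\alpha,\qquad|\mathbb E\langle Y\rangle|\le C\zeta\sqrt\alpha.$$
Applying the law of large numbers to the terms $j=i$ gives $X=Y+\alpha\hat s/(q-1)+o(1)$ in $L^2$.

Regard $\bar\sigma_i$ as a function of $\xi_i^\nu$ on the convex hull of $S$. Its divergence is $\beta\langle s_\nu(\omega-\sigma_i\cdot\bar\sigma_i)\rangle$. Changing this entry alters the weights by bounded factors, so the second derivatives are $O(\langle s_\nu^2\rangle+1/N)$. Taylor's formula therefore gives an approximate integration by parts:
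$$\mathbb E\,h_i\cdot\bar\sigma_i=\tfrac\beta q\,\mathbb E\langle X(\omega-\sigma_i\cdot\bar\sigma_i)\rangle+o(1).$$
The error tends to zero because the coefficients of the $\xi_i^\nu$ in $h_i$ tend to zero uniformly in every $L^k$, while $\sum_\nu s_\nu^2\le C\|\Xi\|^2/N$.

Average this identity over $i$. The quantity $(\omega N)^{-1}\sum_i\sigma_i\cdot\bar\sigma_i$ equals $\hat s^2$ up to $C\zeta+o(1)$ in $L^2$. We obtain
$$\alpha\,\hat s(1-\hat s^2)\le C\zeta(\alpha+\sqrt\alpha).$$
By (15) and (16), $\min(\alpha,1)\le C(\beta-\beta_s)$. Choose $\beta^*$ so that $C(\beta^*-\beta_s)<\alpha^*$. Then $F$ has no local maximum in $(0,1]$ when $\alpha>\alpha^*$.

*Step 3: small loads.* Let $\alpha\le\alpha^*$. We first show that $\Theta$ does not affect $\Psi_N$. The function $\phi(t)-t/\beta_c$ is antisymmetric about $\log(q-1)$, and its zeros are $0$, $\log(q-1)$ and $2\log(q-1)$. Hence $\int_0^x\phi\le x^2/2\beta_c$ for all $x$. Integrating Lemma 3.2 gives
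$$\kappa\,\mathbb E\big(\Phi(u,w)-\Phi(u,0)\big)\ge\tfrac12(1-\beta/\beta_c)|w|^2.$$
By (a) and (b), $\Phi(u,w)-\Phi(u,0)\ge c|w|^2$ for $|w|\ge r/2$. On the other hand, convexity of $\Lambda$ gives
$$\int e^{-N\Phi(u,w)}dw\ge(2\pi\kappa/N)^{(M-1)/2}e^{-N\Phi(u,0)}.$$
So the region $|w|\ge r/2$ carries at most a fraction $C^Me^{-cr^2N}\to0$ of this integral. The density of $z_1$ on $J$ is therefore proportional to $e^{-N\Psi(u)+o(N)}$.

Since $z_1$ is $\beta s_1$ plus an independent Gaussian variable,
$$\max_x\Big(F(x)-\frac{\beta\omega}2x^2+\omega ux\Big)=\frac{u^2}{2\kappa}-\Psi(u)+\text{const},\qquad u\in J.$$
The right side has derivative $\omega\phi_{\alpha,\beta}(u)$. So for $u$ in the interior of $J$ the maximizer is $x=\phi_{\alpha,\beta}(u)$. Substituting it and differentiating gives
$$F'\big(\phi_{\alpha,\beta}(u)\big)=-\omega\,a(u).\tag{17}$$
These values of $x$ cover the range (15).

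If $\alpha<\alpha_c(\beta)$, then by (17) and Lemma 3.1, $F$ is strictly increasing on $[s_-,s_+]$. Choose $s_-<x'<x<s_+$. Part (1) follows with $\varrho=\omega(1-x)$ and $\varrho'=\omega(1-x')$.

If $\alpha>\alpha_c(\beta)$, then $F$ has no local maximum in $(0,1]$. This follows from (15) and (17) for $\alpha\le\alpha^*$, and from Step 2 otherwise. Hence $F$ is strictly decreasing on $[0,1]$. The possible limits $F$ form a compact set, so $F(1-\varrho'/\omega)-F(1-\varrho/\omega)$ has a positive lower bound over all of them. This proves part (2). $\square$
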